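# Tight Regret Analyses of Adaptive Learning Rates and Momentum with Rolling Window in the Strongly Convex Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret with rolling window evaluates an online algorithm on every $T$ consecutive samples of an infinite stream. Fang and Klabjan bound it by $\mathcal O(\sqrt T)$ for gradient descent with a constant learning rate. Their variant of Adam, which adds momentum and an adaptive learning rate, has the same bound even for strongly convex losses. We ask how much these two devices can gain, and we determine the answer. Every method of Adam type has regret $\Omega(\sqrt T)$, however it is tuned. In contrast, gradient descent attains $\mathcal O(T^{1/3})$ if its learning rate responds to the distance between the iterate and a running average, and no scalar learning rate rule does better. One adaptively weighted momentum vector lowers the optimal regret to $\Theta(T^{1/5})$. In general, for methods that form their iterates from $k$ stored vectors with arbitrary history-dependent coefficients, the optimal regret is $\Theta(T^{1/(2k+1)})$ for every fixed $k$.

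## 1 Introduction

An algorithm that runs on an endless stream should do well on each stretch of it. Fang and Klabjan [1] formalize this by regret with rolling window, the largest regret over any $T$ consecutive rounds. A diminishing learning rate fails under this metric, so they turn to constant and adaptive learning rates. They prove $\mathcal O(\sqrt T)$ for online gradient descent (OGD), and the same order for their algorithm convgAdam under the additional assumption of strong convexity. They also remark that a constant learning rate rules out the logarithmic regret that strong convexity usually brings.

Strong convexity, adaptivity and momentum thus all enter their second theorem without improving its rate. Is this a limit of the analysis, of Adam, or of adaptive learning rates and momentum as such?

We show that it is a limit of Adam, whose learning rate sees only the sizes of the gradients and cannot tell drift from oscillation. A rule that makes this distinction gains a polynomial factor. It then meets a second obstacle, which is the number of directions the method can remember.

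| Class of methods | Optimal regret with rolling window |
|---|---|
| Adam type, with any schedule and any momentum weights | $\Theta(T^{1/2})$ |
| OGD with an arbitrary adaptive scalar learning rate | $\Theta(T^{1/3})$ |
| An iterate and a momentum vector, with adaptive coefficients | $\Theta(T^{1/5})$ |
| $k$ vectors, with adaptive coefficients ($k$ fixed) | $\Theta(T^{1/(2k+1)})$ |

The upper bound in the first row is from [1]. The remaining bounds are our contributions.

- We prove that the $\sqrt T$ rate of convgAdam cannot be improved by any method of Adam type.
- We give a learning rate rule with which a single run of projected OGD has regret $\mathcal O(T^{1/3})$.
- We prove a lower bound for every method with $k$ stored vectors, with no restriction on how its coefficients are computed.
- We match this bound for each fixed $k$, without logarithmic factors. We also deduce that $\Theta(\log T/\log\log T)$ vectors are necessary and sufficient for polylogarithmic regret.

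Section 2 reviews earlier work and Section 3 states the problem. Section 4 treats learning rates and Section 5 treats momentum. All proofs are in the appendix.

## 2 Related Work

***Adam and other learning rate rules:*** AdaGrad [5], Adam [6], AMSGrad [7] and convgAdam [1] compute their learning rates from squared gradients. Rules that look at directions go back to Kesten [8]. Pesme et al. [9] and Ivgi et al. [10] set the learning rate from the distance travelled by the iterate, and our rule is in that spirit. Those works concern a fixed stochastic objective. Using strong convexity to control an averaged iterate is also familiar from Hazan and Kale [11].

***Online convex learning:*** OGD has standard regret $\mathcal O(\sqrt T)$ for convex losses [2], and $\mathcal O(\log T)$ for strongly convex losses with learning rates of order $1/t$ [3]. The latter schedule can have linear regret on an interval [4, Section 10.2]. We know of no earlier learning rate rule with $o(\sqrt T)$ regret with rolling window.

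***Adaptive regret:*** Smaller interval regret has been obtained with ensembles. On a stream of length $n$, Hazan and Seshadhri [12] achieve $\mathcal O(\log n)$ with $n$ learners and $\mathcal O(\log^2 n)$ with $\mathcal O(\log n)$ learners. Zhang et al. [13] interpolate between these, and such ensembles remain in use [15, 16]. Closest to our Section 5, Lu and Hazan [14] obtain $\mathcal O(\epsilon^{-1}|I|^{\epsilon}\log n)$ on each interval $I$ with $\mathcal O(\epsilon^{-1}\log\log n)$ learners. Their bound adapts to $|I|$, whereas ours is for a given window length. Their impossibility result concerns a particular recursion, while ours holds for a class of algorithms. Our second algorithm uses Fixed Share [17, 18] and a shared quadratic surrogate loss, as in [19, 20].

***Lower bounds:*** Gradu et al. [21] show that small adaptive regret forces large movement. Methods with a bounded number of stored iterates are studied in offline optimization in [22], and memory in bits is studied for the experts problem in [23]. Our adversary plays orthogonally to the learner, as in Abernethy et al. [24], and sets $k+1$ directions against $k$ slots, as in paging [25]. The new ingredient is a recursion over time scales that makes the method need all of these directions at once.

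## 3 Regret with Rolling Window

In round $t=1,2,\dots$ a method plays $\omega_t$ in a closed convex set $\mathcal K\subset\mathbb R^d$, suffers $f_t(\omega_t)$ and receives $g_t=\nabla f_t(\omega_t)$. Following [1], its regret with rolling window is $\sup_p R_p(T)$, where
$$R_p(T)=\max_{u\in\mathcal K}\sum_{t=p}^{p+T-1}\big(f_t(\omega_t)-f_t(u)\big).$$
Norms are Euclidean, and $\Pi$ is the projection onto $\mathcal K$.

**Assumption 1:**

1. Each $f_t$ is differentiable and $H$-strongly convex on $\mathcal K$.
2. We have $\|\nabla f_t(\omega)\|\le G$ for all $t$ and all $\omega\in\mathcal K$.

These conditions imply that $\mathcal K$ has diameter at most $2G/H$. Methods are deterministic and may depend on $\mathcal K$, $G$, $H$ and $T$.

## 4 Adaptive Learning Rates

### 4.1 Algorithms

A method is of **Adam type** if
$$\omega_{t+1}=\Pi\Big(\omega_t-\sum_{s\le t}\alpha_{t,s}\odot g_s\Big),$$
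where the vectors $\alpha_{t,s}\ge0$ depend on the data only through $g_1\odot g_1,\dots,g_t\odot g_t$. Here $\odot$ is the element-wise product. This covers OGD with any schedule, and the projected forms of AdaGrad, Adam, AMSGrad and convgAdam with any stepsizes and momentum parameters. Our lower bound is one-dimensional, so weighted projections make no difference.

Algorithm 1 is projected OGD with a different kind of rule. It keeps an average $a_t$ of past iterates and an effective sample count $n_t$. The count normally grows by one per round, up to a cap. It is cut when the iterate is farther from the average than a constant times $1/\sqrt{n_t}$, the scale of ordinary fluctuations. The average is used only to set the learning rate.

> **Algorithm 1: driftGD**
>
> Parameters $G$, $H$ and $N\ge1$. Choose $\omega_1\in\mathcal K$ and set $a_1=\omega_1$, $n_1=1$.
>
> For $t=1,2,\dots$:
>
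> 1. $\omega_{t+1}=\Pi\Big(\omega_t-\dfrac{4}{H(n_t+1)}\,g_t\Big)$
> 2. $a_{t+1}=\dfrac{n_ta_t+\omega_t}{n_t+1}$
> 3. $n_{t+1}=\min\Big\{n_t+1,\ N,\ \dfrac{32G^2}{H^2\|\omega_{t+1}-a_{t+1}\|^2}\Big\}$, with $1/0=\infty$

### 4.2 Analyses

**Theorem 1.** *Let $\mathcal K=[-\frac{G}{4H},\frac{G}{4H}]$. For every method of Adam type and every $T$, there is a stream of quadratic losses satisfying Assumption 1 on which*
$$\sup_pR_p(T)\ge\frac{G^2}{400H}\sqrt T .$$

The proof is in Appendix B. When all gradients have the same size, such a method is a fixed linear filter followed by projection. To keep its regret below $\rho$, the filter must react to a drift within $\mathcal O(\rho)$ rounds. It then also reacts to random signs, and some sign pattern costs it a constant in every block of $\mathcal O(\rho)$ rounds. Hence $\rho$ is at least of order $T/\rho$.

**Theorem 2.** *If Assumption 1 holds, then driftGD with $N=T^{2/3}$ satisfies*
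$$\sup_pR_p(T)\le\frac{G^2}{H}\big(14\,T^{1/3}+96\big).$$

The proof is in Appendix C. With constant learning rate $1/N$, a window that starts at distance $D$ from the comparator costs about $ND^2+T/N$. We show that driftGD replaces the first term by its square root, up to an additive $\log N$. Two potentials are needed. The first shows that every cut of $n_t$ pays for the larger learning rates that follow it. The second grows only linearly in $D$ and is used until the iterate comes close to the comparator.

## 5 Momentum Buffers

### 5.1 Algorithms

A **$k$-buffer method** keeps vectors $b_{t,1},\dots,b_{t,k}\in\mathbb R^d$ and obeys two rules.

- The iterate $\omega_t$ is a linear combination of the buffers, or the projection of one.
- Each $b_{t+1,j}$ is a linear combination of $b_{t,1},\dots,b_{t,k}$ and $g_t$, or the projection of one.

The scalar coefficients may be arbitrary functions of everything observed so far. Neither the time nor the memory used to compute them is restricted.

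OGD with any adaptive scalar learning rate is a 1-buffer method, even with adaptive weight decay. Heavy-ball and Nesterov momentum with any adaptive parameters are 2-buffer methods.

Algorithm 2 is a $k$-buffer method. It combines $k$ copies of driftGD with geometrically spaced caps.

> **Algorithm 2: multiDriftGD**
>
> Set $M=\lceil T^{1/(2k+1)}\rceil$, $\gamma=1/(T+1)$ and $\pi_{1,j}=1/k$. For $j=1,\dots,k$, let $b_{t,j}$ be the iterate of a copy of driftGD with parameters $3G$, $H$ and $N_j=M^{2j}$.
>
> For $t=1,2,\dots$:
>
> 1. Play $\omega_t=\sum_j\pi_{t,j}b_{t,j}$ and receive $g_t$.
> 2. Define $\ell_t(\omega)=\langle g_t,\omega-\omega_t\rangle+\frac H2\|\omega-\omega_t\|^2$.
> 3. Let $\tilde\pi_{t,j}\propto\pi_{t,j}\exp\big(-H\ell_t(b_{t,j})/(9G^2)\big)$ sum to one, and set $\pi_{t+1,j}=(1-\gamma)\tilde\pi_{t,j}+\gamma/k$.
> 4. Update copy $j$ with the gradient $\nabla\ell_t(b_{t,j})=g_t+H(b_{t,j}-\omega_t)$.

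A round takes one gradient, $k$ projections and $\mathcal O(kd)$ further operations. Counting the averages, the algorithm stores $2k$ vectors.

For $k=2$ the difference $m_t=b_{t,1}-b_{t,2}$ is a momentum vector. While the projections are inactive, both $m_{t+1}$ and $\omega_{t+1}-\omega_t$ are linear combinations of $m_t$ and $g_t$.

### 5.2 Analyses

**Theorem 3.** *Let $\mathcal K$ be the ball of radius $G/(2H)$ about the origin in dimension $d\ge k+2$. For every $k$-buffer method and every $T$, there is a stream of quadratic losses satisfying Assumption 1 on which*
$$\sup_pR_p(T)\ge\frac{G^2}{H}\cdot\frac{T^{1/(2k+1)}}{128(k+1)} .$$

The proof is in Appendix D. Each data point is orthogonal to all buffers, so the method never profits from a drift in the data. It can only stop the drift, by bringing the span of its buffers close to the drift direction. The adversary nests $k+1$ drifts, interrupting each weak and long one with stronger and shorter ones. To stop them all, the method would have to approximate $k+1$ orthonormal vectors by a $k$-dimensional space. For $k=1$, the theorem shows that Theorem 2 is optimal among all scalar learning rate rules.

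**Theorem 4.** *If Assumption 1 holds and $1\le k\le\ln T$, then multiDriftGD satisfies*
$$\sup_pR_p(T)\le C\,\frac{G^2}{H}\,k\big(T^{1/(2k+1)}+\ln T\big),$$
*where $C$ is an absolute constant.*

The proof is in Appendix E. We show that a copy with cap $N$ has regret $\mathcal O(M+\log N)$ on any interval of length at most $MN$, once at most $N/M$ initial rounds are removed. Each copy therefore shortens the uncovered part of a window by a factor $M^2$. The same factor separates consecutive levels in the lower bound.

**Corollary 1.** *For each fixed $k$, the optimal worst-case regret with rolling window of $k$-buffer methods is $\Theta\big(\frac{G^2}{H}T^{1/(2k+1)}\big)$. For each fixed $c\ge2$, the number of buffers needed for regret $\mathcal O\big(\frac{G^2}{H}\log^cT\big)$ is $\Theta(\log T/\log\log T)$.*

The first claim combines Theorems 3 and 4. For the second, $k=\lceil\ln T/\ln\ln T\rceil$ suffices by Theorem 4. Conversely, if $k\le\ln T$ buffers suffice, then Theorem 3 gives $T^{1/(2k+1)}=\mathcal O(\ln^{c+1}T)$, and taking logarithms gives the lower bound on $k$. The second claim is unaffected if the averages are counted as buffers.

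We do not determine the dependence of the leading constant on $k$. Coordinate-wise learning rates that depend on the signs of the gradients lie outside both of our lower bounds.

## Appendix

### A Reductions and Extensions

**A.1 Scaling.** Rescaling $\omega$ and the losses preserves both classes of methods and both algorithms, and regret scales as $G^2/H$. We take $(G,H)=(1,1)$ in the upper bounds and $(G,H)=(2,1)$ in the lower bounds.

**A.2 Padding.** Suppose a method has regret $r$ against $u\in\mathcal K$ on an interval of at most $T$ rounds. Continue the stream after that interval with the loss $\frac12\|\omega-u\|^2$, which satisfies Assumption 1 in both lower bound instances. The window that starts with the interval then has regret at least $r$.

**A.3 Larger classes.** The proof of Theorem 3 uses only property (6) below. It therefore also covers methods that take gradients or proximal steps of $f_t$ at several stored points. An example is an ensemble of $k$ OGD learners with adaptive restarts from stored points or the origin. The proof applies to randomized methods if the adversary can see the buffers.

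### B Regret with Rolling Window Analysis of Adam-Type Methods

Let $\mathcal K=[-\frac12,\frac12]$. Let $\rho<\infty$ be the supremum of $R_p(T)$ over all $p$ and all streams of quadratic losses satisfying Assumption 1. We use the losses
$$f_t(\omega)=g_t(\omega-\omega_t)+\tfrac12(\omega-\omega_t)^2,\qquad g_t\in\{-1,1\}.$$
They satisfy Assumption 1, and the regret against $u$ in round $t$ is $g_t(\omega_t-u)-\frac12(\omega_t-u)^2$.

Since $g_t^2=1$, the coefficients $\alpha_{t,s}$ are the same for all sign sequences. Put $\Lambda_{t,s}=\sum_{r=s}^{t-1}\alpha_{r,s}\ge0$. A *block* is a set of consecutive rounds, and sums in the next two lemmas are over indices in the block.

**Lemma 1.** *We have $\rho\ge\frac14$. Every block of length $n$ with $8\rho\le n\le T$ satisfies $\sum_{s<t}\Lambda_{t,s}^2\ge\frac18$.*

*Proof.* Consider any block of length $n\le T$ and fix the signs before it. Let $\omega_t^+$ and $\omega_t^-$ be the iterates when all signs in the block are $+1$ and $-1$, respectively. Projection is nonexpansive, so $|\omega_t^+-\omega_t^-|\le2\sum_{s:\,s<t}\Lambda_{t,s}$.

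Compare the first run with $u=-\frac12$ and the second with $u=\frac12$. Since $x-x^2/2\ge x/2$ on $[0,1]$, padding gives
$$2\rho\ge\frac12\sum_t\Big[\big(\omega_t^++\tfrac12\big)+\big(\tfrac12-\omega_t^-\big)\Big]\ge\frac n2-\sum_{s<t}\Lambda_{t,s}.$$
Taking $n=1$ gives $\rho\ge\frac14$. If $n\ge8\rho$, then $\sum_{s<t}\Lambda_{t,s}\ge n/4$. This sum has at most $n^2/2$ terms, and the Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 2.** *Suppose a block satisfies $\sum_{s<t}\Lambda_{t,s}^2\ge\frac18$. Whatever the earlier signs are, some choice of signs in the block gives regret at least $1/800$ against $u=0$ on the block.*

*Proof.* Draw the signs in the block independently and uniformly. Without projections inside the block, the iterates would be $\bar\omega_t=c_t-\sum_{s:\,s<t}\Lambda_{t,s}g_s$ with deterministic $c_t$. The variable $Q=\sum_t\bar\omega_t^2$ therefore has $\mathbb EQ\ge\frac18$.

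Since $\mathbb E\bar\omega_t^4\le3(\mathbb E\bar\omega_t^2)^2$, the Cauchy–Schwarz inequality gives $\mathbb EQ^2\le3(\mathbb EQ)^2$. By the Paley–Zygmund inequality, $\Pr(Q\ge\frac1{16})\ge\frac1{12}$.

Let $W=\sum_t\omega_t^2$. Either $\omega_t=\bar\omega_t$ throughout the block, or some $|\omega_t|$ equals $\frac12$. Thus $W\ge\min\{Q,\frac14\}$, and
$$\mathbb Ee^{-W/2}\le1-\tfrac1{12}\big(1-e^{-1/32}\big)\le e^{-1/400}.$$

The regret on the block is $X=\sum_t(g_t\omega_t-\frac12\omega_t^2)$. For $|x|\le1$ we have $\ln\cosh x\ge\ln(1+x^2/2)\ge3x^2/8$. Hence, conditionally on the past,
$$\mathbb E\,e^{2g_t\omega_t-3\omega_t^2/2}=\cosh(2\omega_t)\,e^{-3\omega_t^2/2}\ge1 .$$
Iterating gives $1\le\mathbb Ee^{2X-W/2}\le e^{2\max X}e^{-1/400}$, where the maximum is over the signs in the block. ∎

**Proof of Theorem 1.** Let $n=\lceil8\rho\rceil\le12\rho$. Apply Lemmas 1 and 2 in turn to the first $\lfloor T/n\rfloor$ blocks of length $n$. Padding gives $\lfloor T/n\rfloor\le800\rho$. Therefore
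$$T\le n(800\rho+1)\le12\cdot804\,\rho^2,$$
so $\rho>\sqrt T/100$. Since $G^2/H=4$, the theorem follows. ∎

### C Regret with Rolling Window Analysis of driftGD

Fix $u\in\mathcal K$ and write
$$r_t=f_t(\omega_t)-f_t(u),\qquad D_t=\|\omega_t-u\|,\qquad A_t=\|a_t-u\|.$$
Both $\omega_t$ and $a_t$ lie in $\mathcal K$, whose diameter is at most 2. The initialization and step 3 therefore give
$$1\le n_t\le N,\qquad n_t\|\omega_t-a_t\|^2\le32,\qquad\sqrt{n_t}\,|D_t-A_t|\le6. \tag{1}$$
Define the potentials
$$\Phi_t=n_t(D_t^2+A_t^2)+16\ln\frac N{n_t},\qquad\Psi_t=n_t(D_t^2-A_t^2)+28\sqrt{n_t}\,A_t .$$

**Lemma 3.** *In every round,*

*(a) $8r_t+2D_t^2\le\Phi_t-\Phi_{t+1}+16/N$;*

*(b) if $\sqrt{n_t}A_t\ge14$, then $8r_t+2D_t^2\le\Psi_t-\Psi_{t+1}$.*

*Proof.* Drop the index $t$, mark round $t+1$ by primes, and let $\nu=n+1$, so that $n'\le\nu$. Strong convexity gives $\langle g,\omega-u\rangle\ge r+D^2/2$. Step 1 gives $D'^2\le D^2-\frac8\nu\langle g,\omega-u\rangle+\frac{16}{\nu^2}$. Together they yield
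$$8r+3D^2\le nD^2-\nu D'^2+16/\nu. \tag{2}$$
Step 2 gives the identity $\nu A'^2=nA^2+D^2-\frac n\nu\|\omega-a\|^2$. By (1),
$$nA^2+D^2-32/\nu\le\nu A'^2\le nA^2+D^2. \tag{3}$$

(a) Let $q=D'^2+A'^2$. Combine (2), the right inequality in (3), and $1/\nu\le\ln(\nu/n)$:
$$8r+2D^2\le\Phi-\Phi'+16\ln\frac\nu{n'}-(\nu-n')q\le\Phi-\Phi'+(\nu-n')\Big(\frac{16}{n'}-q\Big).$$
If $n'=\nu$, the last term vanishes. If $n'=N$, then $\nu-n'\le1$ and the term is at most $16/N$. Otherwise $n'=32/\|\omega'-a'\|^2$. In that case $q\ge\frac12\|\omega'-a'\|^2=16/n'$, and the term is nonpositive.

(b) Combining (2) with the left inequality in (3) gives
$$8r+4D^2\le n(D^2-A^2)-\nu(D'^2-A'^2)+48/\nu. \tag{4}$$
By (1) and the Cauchy–Schwarz inequality,
$$\|\omega'-a'\|\le\|\omega'-\omega\|+\frac n\nu\|\omega-a\|\le\frac{4+\sqrt{32n}}\nu\le\frac7{\sqrt\nu}.$$
Hence $A'^2-D'^2\le2A'(A'-D')\le14A'/\sqrt\nu$. Since $\nu-n'\le2\sqrt\nu(\sqrt\nu-\sqrt{n'})$, we get
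$$(\nu-n')(A'^2-D'^2)\le28(\sqrt\nu-\sqrt{n'})A',$$
which says that $\Psi'\le\nu(D'^2-A'^2)+28\sqrt\nu A'$.

By (3) and the hypothesis, $\sqrt\nu A'\le\sqrt nA+D^2/(2\sqrt nA)\le\sqrt nA+D^2/28$. Substituting these two bounds in (4) gives
$$8r+3D^2\le\Psi-\Psi'+48/\nu .$$
Finally, $\sqrt nD\ge14-6=8$ by (1), so $48/\nu\le D^2$. ∎

**Lemma 4.** *For every interval $I$ with first round $s$,*
$$\sum_{t\in I}r_t+\frac14\sum_{t\in I}D_t^2\le5\sqrt N\,D_s+\frac{2|I|}N+2\ln N+96. \tag{5}$$

*Proof.* Put $x=\sqrt{n_t}D_t$ and $y=\sqrt{n_t}A_t$. Since $|x-y|\le6$, we have $-12y\le x^2-y^2\le12x$ and $y\le x+6$. Thus
$$0\le\Psi_t\le40\sqrt N D_t+168 .$$
Also $\Phi_t\ge0$. If $y<14$, then $x<20$ and $\Phi_t\le596+16\ln N$.

Sum Lemma 3(b) over the rounds of $I$ that precede the first one with $\sqrt{n_t}A_t<14$, or over all of $I$ if there is no such round. Sum Lemma 3(a) over the remaining rounds. This gives
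$$\sum_{t\in I}(8r_t+2D_t^2)\le40\sqrt ND_s+168+596+16\ln N+16|I|/N .$$
Dividing by 8 proves (5). ∎

**Proof of Theorem 2.** Use (5) with $|I|=T$, $N=T^{2/3}$ and $D_s\le2$. The regret is at most $12T^{1/3}+4\ln(T^{1/3})+96\le14T^{1/3}+96$. ∎

### D Lower Bound for $k$-Buffer Methods

Let $\mathcal K$ be the unit ball and $f_t(\omega)=\frac12\|\omega-y_t\|^2$ with $\|y_t\|=1$. Let $V_t$ be the span of the buffers in round $t$. Projection onto $\mathcal K$ multiplies a vector by a scalar, and $g_t=\omega_t-y_t$. Therefore
$$\dim V_t\le k,\qquad\omega_t\in V_t,\qquad V_{t+1}\subset V_t+\mathbb Ry_t. \tag{6}$$
Write $S_I=\sum_{t\in I}y_t$.

**Lemma 5.** *If $y_t\perp V_t$ for all $t\in I$, then the regret on $I$ against $u=S_I/|I|\in\mathcal K$ is at least $\|S_I\|^2/(2|I|)$.*

*Proof.* We have $f_t(\omega_t)=\frac12(1+\|\omega_t\|^2)\ge\frac12$, while $\sum_{t\in I}f_t(u)=\frac{|I|}2-\frac{\|S_I\|^2}{2|I|}$. ∎

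Fix orthonormal vectors $v_1,\dots,v_{k+1}$. Let $h_j(t)=\operatorname{dist}(v_j,V_t)^2$ and $\varepsilon=1/(k+1)$. The squared lengths of the projections of the $v_j$ onto $V_t$ sum to at most $k$. Hence $\sum_jh_j(t)\ge1$, and
$$\max_jh_j(t)\ge\varepsilon\quad\text{for every }t. \tag{7}$$

**Lemma 6.** *If $h_j(s)\ge\varepsilon$, then for every $m\ge1$ the adversary can choose unit vectors $y_t\perp V_t$ in rounds $s,\dots,s+m-1$ such that $\sum_t\langle y_t,v_j\rangle=\sqrt{\varepsilon m}$.*

*Proof.* Let $\delta=\sqrt{\varepsilon/m}$, and suppose that $h=h_j(t)\ge\delta^2$. Let $z$ be the component of $v_j$ orthogonal to $V_t$, so $\|z\|^2=h$. Since $d\ge k+2$, there is a unit vector $\zeta$ orthogonal to both $V_t$ and $v_j$. Set
$$y_t=\frac\delta h\,z+\sqrt{1-\frac{\delta^2}h}\;\zeta .$$
This is a unit vector orthogonal to $V_t$, and $\langle y_t,v_j\rangle=\delta$. By (6),
$$h_j(t+1)\ge\operatorname{dist}(v_j,V_t+\mathbb Ry_t)^2=h_j(t)-\delta^2 .$$
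By induction, $h_j(s+i)\ge(m-i)\delta^2$, so the construction is possible in all $m$ rounds. ∎

We call these $m$ rounds a *push* along $v_j$.

**Proof of Theorem 3.** Let $M=\lfloor(T/2)^{1/(2k+1)}\rfloor$. If $M\le1$, one round of Lemma 5 gives regret $\frac12$, which exceeds the claimed bound. Assume $M\ge2$, and put
$$m_j=M^{2j-2},\qquad L_0=0,\qquad L_j=2Mm_j\quad(1\le j\le k+1),\qquad Q=M\varepsilon/8 .$$
Then $L_j\le T$ and $L_{j-1}\le2m_j/M\le m_j$ for $1\le j\le k+1$.

Define a recursive procedure. Cover(0) returns at once. For $j\ge1$, Cover($j$) repeats the following steps.

1. Run Cover($j-1$).
2. If the current value of $h_j$ is below $\varepsilon$, return.
3. Otherwise, push along $v_j$ for $m_j$ rounds.

No round is played between steps 1 and 2. By induction, whenever Cover($j$) returns, all of $h_1,\dots,h_j$ are below $\varepsilon$ at the same time. By (7), Cover($k+1$) never returns. Running it defines an infinite stream with $y_t\perp V_t$ for all $t$.

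We claim that some nonempty interval $I$ of this stream satisfies
$$|I|\le T,\qquad\|S_I\|^2\ge Q|I|. \tag{8}$$
Suppose not. We show by induction on $j$ that every call of Cover($j$) returns within $L_j$ rounds. For $j=k+1$ this is a contradiction.

The case $j=0$ is immediate. For $j\ge1$, each call of Cover($j-1$) lasts at most $L_{j-1}$ rounds. Since (8) fails, the vectors played during such a call have a sum of norm at most $\sqrt{QL_{j-1}}\le\frac12\sqrt{\varepsilon m_j}$.

Suppose that a call of Cover($j$) executes its step 3 at least $M$ times. Let $I$ run from the start of the call to the end of the $M$-th such push. Then $|I|\le M(L_{j-1}+m_j)\le L_j\le T$, and
$$\langle S_I,v_j\rangle\ge M\Big(\sqrt{\varepsilon m_j}-\tfrac12\sqrt{\varepsilon m_j}\Big).$$
Hence $\|S_I\|^2\ge M^2\varepsilon m_j/4=QL_j\ge Q|I|$, which is (8). So the call makes fewer than $M$ pushes and at most $M$ calls of Cover($j-1$). It therefore returns within $L_j$ rounds, which completes the induction and proves the claim.

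Stop the stream at the end of an interval satisfying (8), and pad it. By Lemma 5, some window has regret at least $Q/2=M/(16(k+1))$. Finally, $M\ge\frac23(T/2)^{1/(2k+1)}\ge\frac12T^{1/(2k+1)}$ and $G^2/H=4$. ∎

### E Regret with Rolling Window Analysis of multiDriftGD

**Lemma 7.** *In the setting of Appendix C, let $M$ and $N/M$ be positive integers, and let $0\le e-p\le MN$. There is $s\in[p,e]$ with $s-p\le N/M$ such that*
$$\sum_{t=s}^{e-1}r_t\le102M+2\ln N+96 .$$

*Proof.* If $e-p\le N/M$, take $s=e$. Otherwise define $F_s=400M+\sum_{t=s}^{e-1}D_t^2$.

Suppose that $20\sqrt ND_s>F_s$ for all $p\le s<p+N/M$. Then for each such $s$,
$$\frac1{F_{s+1}}-\frac1{F_s}=\frac{D_s^2}{F_sF_{s+1}}\ge\frac{D_s^2}{F_s^2}>\frac1{400N}.$$
Summing gives $1/F_{p+N/M}>1/(400M)$, which contradicts $F_{p+N/M}\ge400M$.

So some $s$ in this range has $20\sqrt ND_s\le F_s$, that is,
$$5\sqrt ND_s\le100M+\frac14\sum_{t=s}^{e-1}D_t^2 .$$
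Insert this in (5) and use $2(e-s)/N\le2M$. ∎

We now consider Algorithm 2 with $G=H=1$. On $\mathcal K$, the surrogate $\ell_t$ is 1-strongly convex and $\|\nabla\ell_t\|\le3$. Strong convexity of $f_t$ gives
$$f_t(\omega_t)-f_t(u)\le-\ell_t(u)\le\tfrac12. \tag{9}$$
The next lemma is the standard interval bound for Fixed Share [17, 18].

**Lemma 8.** *For every $j$ and every interval $I$ with $|I|\le T$,*
$$-\sum_{t\in I}\ell_t(b_{t,j})\le9\big(1+\ln(k(T+1))\big).$$

*Proof.* The Hessian of $\ell_t$ is the identity, which dominates $\nabla\ell_t\nabla\ell_t^{\top}/9$. Hence $e^{-\ell_t/9}$ is concave on $\mathcal K$, and
$$\sum_i\pi_{t,i}e^{-\ell_t(b_{t,i})/9}\le e^{-\ell_t(\omega_t)/9}=1 .$$
It follows that $\pi_{t+1,j}\ge(1-\gamma)\pi_{t,j}e^{-\ell_t(b_{t,j})/9}$. Multiply these inequalities over $I$, and use $\gamma/k\le\pi_{t,j}\le1$ and $(1-\gamma)^T\ge\exp(-1)$. ∎

**Proof of Theorem 4.** Fix $p$ and $u$. Set $s_{k+1}=p+T$, so that $s_{k+1}-p\le M^{2k+1}$. We define $s_k,\dots,s_1$ in turn.

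Given $s_{j+1}-p\le M^{2j+1}=MN_j$, apply Lemma 7 to copy $j$, the losses $\ell_t$ and $e=s_{j+1}$. The gradient bound is now 3, so scaling multiplies the conclusion by 9. We obtain $s_j\in[p,s_{j+1}]$ with $s_j-p\le M^{2j-1}$ and
$$\sum_{t=s_j}^{s_{j+1}-1}\big(\ell_t(b_{t,j})-\ell_t(u)\big)\le9\,(102M+2\ln N_j+96).$$
Adding Lemma 8 and using (9) gives
$$\sum_{t=s_j}^{s_{j+1}-1}\big(f_t(\omega_t)-f_t(u)\big)\le9\big(102M+2\ln N_j+97+\ln(k(T+1))\big).$$

These $k$ intervals cover the window except for its first $s_1-p\le M$ rounds, which contribute at most $M/2$ by (9). Therefore
$$R_p(T)\le\frac M2+9k\big(102M+4k\ln M+97+\ln(k(T+1))\big).$$
Since $M\le2T^{1/(2k+1)}$ and $k\le\ln T$, both $k\ln M$ and $\ln(k(T+1))$ are $\mathcal O(\ln T)$. The bound does not depend on $p$, and the theorem follows. ∎
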